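# The Exact First-Order Error of a Smoothed Running Maximum in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control problem with an integral reward and a peak cost becomes a standard problem when the running maximum is replaced by the solution of a Lipschitz ODE with smoothing width $\delta$. This method, due to Dhiman, Kavitha and Hemachandra, is known to lose at most $\delta$. We ask how much it really loses, and what it does to the peaks.

We answer for smooth control-affine systems whose running reward is strongly concave in the control, under a constraint qualification at the peak. The loss in value is $H\delta+o(\delta)$, where $H$ is the least *peak entropy* of an optimal control, and the smoothing selects controls of least entropy. If the peak is attained on finitely many separate points or intervals, with multiplier masses $\lambda_1,\dots,\lambda_N$ in time order, the entropy for the linear smoothing profile is $-\sum_k\lambda_k\log(\lambda_1+\dots+\lambda_k)$. Arbitrary peak sets are allowed when, near the peak, the control is unsaturated and the relative degree is well defined.

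For finitely many peaks, we also compute the first-order loss of the smoothed policy in the original problem. If, further, the optimum is unique and every peak has positive mass, one extra solve with the same $\delta$ reduces both errors to $o(\delta)$. A fluid queue shows that without this correction the bound $\delta$ is sharp for both errors.

## I. Introduction

Many control problems have two criteria: a reward accumulated over the horizon, and the largest value that some quantity reaches. A typical objective is
$$
J(u)=\int_0^{t_1}L_r(t,x(t),u(t))\,dt+\Psi(x(t_1))-\max_{t\in[0,t_1]}L_{mx}(t,x(t)).
$$
Peak costs have their own Bellman equation [2], but most numerical methods require a standard problem. Molina, Rapaport and Ramírez [3] give constrained and discontinuous reformulations, together with a convergent approximation from below. Geiger, Wachsmuth and Wachsmuth [4] regularize state suprema by the logarithm of an integrated exponential.

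Dhiman, Kavitha and Hemachandra [1] write an ODE for the running maximum and replace the indicator in it by a profile $\phi$ spread over a band of width $\delta$. They show that the resulting trajectory exceeds the running maximum by at most $\delta$. Consequently the value drops by at most $\delta$, and a solution of the smooth problem is $\delta$-optimal for the original one.

This estimate does not describe how the optimizer responds to the smoothing. The smooth trajectory can be very accurate during a single climb, but it moves up again whenever $L_{mx}$ re-enters the band. Such returns are natural, since penalizing the maximum tends to level several peaks. The optimizer will then rearrange those peaks to reduce the extra charge. We determine this rearrangement and its price.

The results assume smooth control-affine dynamics, a running reward that is strongly concave in the control, and regularity of the optimal controls (Definition 1).

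- **Value and selection.** The loss in value is $H\delta+o(\delta)$, with $H\in[0,1]$ given explicitly by the multiplier of the peak term. Limits of smooth solutions minimize this coefficient among optimal controls (Theorem 1). We need neither a unique optimum nor a second-order sufficient condition.
- **Policies.** For finitely many peaks, those with positive multiplier mass are staggered by explicit multiples of $\delta$. This gives the exact first-order loss of the smoothed policy (Theorem 2).
- **A better approximation.** If the optimum is unique and has finitely many peaks, all of positive mass, then solving once more with a shifted $L_{mx}$ reduces both errors to $o(\delta)$ (Theorem 3).

### Connection to entropic smoothing

For a maximum of finitely many functions, it is well understood that a function of the multipliers governs the smoothing error. Cominetti and San Martín [5] found the role of Shannon entropy for the exponential penalty. Nesterov's smoothing [6] is defined by a dual penalty, which gives the derivative in the smoothing parameter; see [7, Proposition 2.1] for a recent account.

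The scheme of [1] comes with no dual penalty. It is a rate-independent ODE of Duhem type [8], whose output depends on the order of the peaks and on the dips between them. Accordingly, the entropy that we find depends on the direction of time. It also treats a whole plateau as one atom.

The peak set can have infinitely many components, as in Robbins' example for third-order state constraints [10]. To allow this we use the classical smoothness of extremals at a state constraint [11], [12], which we prove in the form needed. The minimax step is standard in sensitivity analysis [9], and the shift in Theorem 3 follows the idea of Powell's shifted penalties [13].

### Queueing example

For the queue of [1] with unsaturated service, the masses of interior plateaus can be read from the arrival rate. We give an explicit instance with two equal plateaus. We then show that every finite vector of positive masses occurs for some smooth arrival rate and initial queue length. It follows that the constant $1$ in both bounds above is sharp for every profile (Theorem 4).

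Section II describes the model, and Section III introduces the entropy. Section IV proves the main results, Section V treats the queue, and Section VI concludes.

### Notation

We write $T=[0,t_1]$ and $a^\pm=\max\{\pm a,0\}$. The letter $K$ denotes constants independent of $\delta$. Neighborhoods of times are relative to $T$, measures are nonnegative, and $0\cdot\infty=0$. For subsets of $T$, $C<C'$ means that $C$ lies entirely before $C'$.

## II. Model description

Let $\mathcal U$ be the set of measurable controls $u:T\to U$, and let $x_u$ solve $\dot x=f(t,x,u)$, $x(0)=x_0\in\mathbb R^n$. Put
$$
\ell_u(t)=L_{mx}(t,x_u(t)),\qquad R(u)=\int_TL_r(t,x_u,u)\,dt+\Psi(x_u(t_1)).
$$
The original problem is $V^0=\sup_{\mathcal U}J$, where $J(u)=R(u)-\max_T\ell_u$.

Given a profile $\phi$, let $\chi(w)=\phi(1-w)$ on $[0,1]$, with $\chi=1$ for $w<0$ and $\chi=0$ for $w>1$. The *smooth trajectory* of a Lipschitz function $\ell$ is the solution of
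$$
\dot y=(\dot\ell)^+\,\chi\Big(\frac{y-\ell}{\delta}\Big),\qquad y(0)=\ell(0).\tag{1}
$$
This is the equation of [1, Section IV]. Writing $y^\delta_u$ for the solution with $\ell=\ell_u$, the smooth problem is
$$
V^\delta=\sup_{\mathcal U}J^\delta,\qquad J^\delta(u)=R(u)-y_u^\delta(t_1).
$$
A family $(u_\delta)$, indexed by a sequence $\delta\to0$, is *near-optimal* if $J^\delta(u_\delta)\ge V^\delta-o(\delta)$. This includes exact maximizers, whose existence we do not need.

The following assumptions hold throughout.

**A.0** *The set $U\subset\mathbb R^p$ is compact and convex, $f(t,x,u)=f_0(t,x)+B(t,x)u$, and $|f|\le K(1+|x|)$ for $u\in U$.*

**A.1** *The functions $f_0,B,L_r,L_{mx},\Psi$ are $C^\infty$. There is $c_0>0$ such that $\partial^2_{uu}L_r\le-c_0I$ for all $u\in\mathbb R^p$ and all $(t,x)$ in an open set containing the graphs of all trajectories.*

**A.2** *The profile $\phi:[0,1]\to[0,1]$ is Lipschitz and strictly increasing, with $\phi(0)=0$ and $\phi(1)=1$.*

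### A. Multipliers

For $u\in\mathcal U$ and $z\in L^2$, let $\dot\xi=\partial_xf\,\xi+Bz$, $\xi(0)=0$, with coefficients evaluated along $(x_u,u)$. Define
$$
R'(u)z=\int_T(\partial_xL_r\,\xi+\partial_uL_r\,z)\,dt+\partial_x\Psi\,\xi(t_1),\qquad \ell'(u)z=\partial_xL_{mx}\,\xi .
$$
These bounded linear maps, into $\mathbb R$ and $C(T)$ respectively, depend continuously on $u$ in the $L^2$ norm. Taylor's formula and Gronwall's inequality give, for $u,v\in\mathcal U$,
$$
|R(v)-R(u)-R'(u)(v-u)|+\|\ell_v-\ell_u-\ell'(u)(v-u)\|_\infty\le K\|v-u\|_2^2.\tag{2}
$$

For an optimal control $u^*$, write $x^*,\ell^*,R',\ell'$ for the corresponding objects. Let $M=\max_T\ell^*$, and let $Z=\{\ell^*=M\}$ be the *peak set*. A *multiplier* is a probability measure $\mu$ on $Z$ such that
$$
R'(v-u^*)\le\int\ell'(v-u^*)\,d\mu\qquad\text{for all }v\in\mathcal U.\tag{3}
$$

**Lemma 1.** *(i) Every maximizing sequence for $J$ has a subsequence converging in $L^2$ to an optimal control.*

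*(ii) Every optimal control has a multiplier. If the multiplier $\mu$ is unique, then for each $h\in C(Z)$ and $\varepsilon>0$ there is $z=s(v-u^*)$, with $s\ge0$ and $v\in\mathcal U$, such that*
$$
\max_Z(\ell'z-h)\le R'z-\int h\,d\mu+\varepsilon.\tag{4}
$$

**Proof. Part (i):** Along a subsequence, $u_i\rightharpoonup u^*\in\mathcal U$ weakly. The states converge uniformly because $f$ is affine in $u$. Strong concavity gives
$$
J(u_i)\le J(u^*)-\tfrac{c_0}2\|u_i-u^*\|_2^2+o(1).
$$
Hence $u^*$ is optimal and the convergence is strong.

**Part (ii):** The directions $z=s(v-u^*)$ form a convex cone, and the probability measures $\nu$ on $Z$ form a weakly compact convex set. The function $\int(\ell'z-h)\,d\nu-R'z$ is affine and continuous in each variable. The minimax theorem [14] therefore gives
$$
\inf_z\Big\{\max_Z(\ell'z-h)-R'z\Big\}=\sup\Big\{-\int h\,d\nu:\ \nu\text{ is a multiplier}\Big\}.
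$$
For $h=0$, the expression in braces on the left is the directional derivative of $-J$ at $u^*$, and so is nonnegative. Thus a multiplier exists. The same identity gives (4). $\square$

### B. Regular optimal controls

Put $F_0=L_{mx}$ and $F_{j+1}=\partial_tF_j+\partial_xF_j\,f_0$.

**Definition 1.** *An optimal control $u^*$ is regular if one of the following holds.*

**(R1)** *For some $q\ge1$, on a neighborhood of $\{(t,x^*(t)):t\in Z\}$ we have $\partial_xF_j\,B=0$ for $0\le j\le q-2$ and $\partial_xF_{q-1}\,B\ne0$. Further, for almost all $t$ near $Z$, $u^*(t)$ lies in a fixed compact subset of the interior of $U$.*

**(R2)** *The set $Z$ is finite, $\ell^*$ is monotone on small one-sided neighborhoods of its points, and the multiplier is unique.*

Condition (R1) is the usual qualification for a state constraint of order $q$, and assumes nothing about the structure of $Z$. Condition (R2) allows saturated controls. The main theorems also use:

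**A.3** *Every optimal control is regular.*

The next two lemmas are proved in the Appendix.

**Lemma 2 (Moving the peaks).** *Assume (R1). Then the multiplier $\mu$ is unique. Moreover, there are an open neighborhood $O$ of $Z$ and $\varepsilon_0>0$ with the following property. If $g\in C^\infty(T)$ vanishes near $0$ and $\|g^{(q)}\|_\infty\le\varepsilon_0$, then some $u\in\mathcal U$ satisfies*
$$
\ell_u=\ell^*+g\ \text{ on }O,\qquad\|u-u^*\|_2\le K\|g^{(q)}\|_2,\qquad\Big|R(u)-R(u^*)-\int g\,d\mu\Big|\le K\|g^{(q)}\|_2^2 .
$$

**Lemma 3 (Oscillation near a peak).** *Assume (R1). For each $\tau\in Z$, as $r\downarrow0$,*
$$
\int_{[\tau-r,\tau]\cap T}(\dot\ell^*)^-dt+\int_{[\tau,\tau+r]\cap T}(\dot\ell^*)^+dt=o(r^{2q-1}).
$$

## III. The smooth trajectory and the peak entropy

### A. One climb

For $w>0$, define
$$
\omega(w)=\frac{\chi(w)}{1-\chi(w)},\qquad\kappa(w)=\int_w^\infty\omega(s)\,ds.
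$$
The function $\omega$ decreases strictly from $\infty$ to $0$ on $(0,1]$ and vanishes afterwards. Since $\phi$ is Lipschitz, $\kappa(0):=\kappa(0+)=\infty$. Thus $w\mapsto w-\kappa(w)$ is an increasing $C^1$ bijection from $(0,\infty)$ to $\mathbb R$. Its inverse $G$ satisfies $G'=1-\chi(G)$ and $G(s)\ge s$, with equality for $s\ge1$.

Define
$$
S_\delta(A,m)=m+\delta\,G\Big(\frac{A-m}\delta\Big).
$$
This function is nondecreasing and $1$-Lipschitz in each argument, and $\partial_mS_\delta=\chi((S_\delta-m)/\delta)$. Also $S_\delta(A,m)\ge A$, with equality when $m\le A-\delta$.

**Lemma 4.** *Let $y$ solve (1), and let $0\le s\le t\le t_1$.*

*(i) $\max_{[0,t]}\ell\le y(t)\le\max\{y(s),\ \delta+\max_{[s,t]}\ell\}$.*

*(ii) $y(t)\le S_\delta\big(y(s),\ \ell(s)+\int_s^t(\dot\ell)^+\big)$.*

*(iii) If $\ell(s)\le y(s)-\delta$, then $y(t)\ge S_\delta\big(y(s),\ \max_{[s,t]}\ell\big)$.*

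**Proof.** Equation (1) is scalar and Lipschitz in $y$, so the comparison principle applies. Its solution is nondecreasing.

For (i), $\ell$ is a subsolution, while the constant on the right is a solution on $[s,t]$.

For (ii), let $m(\tau)=\ell(s)+\int_s^\tau(\dot\ell)^+\ge\ell(\tau)$ and $z=S_\delta(y(s),m)$. Then $z(s)\ge y(s)$ and
$$
\dot z=(\dot\ell)^+\chi((z-m)/\delta)\ge(\dot\ell)^+\chi((z-\ell)/\delta).
$$

For (iii), $z=S_\delta(y(s),\ell)$ satisfies $z(s)=y(s)$ and $\dot z=\dot\ell\,\chi((z-\ell)/\delta)$. It is a subsolution, so $y(t)\ge y(\tau)\ge z(\tau)$ for all $\tau\in[s,t]$. $\square$

Part (i) contains the bound $J-\delta\le J^\delta\le J$ of [1]. A single peak gives a much smaller error, with no regularity assumption.

**Proposition 1 (A single peak).** *Suppose that, for some optimal control, $\ell^*$ is nondecreasing on $[s,\tau]$, nonincreasing on $[\tau,s']$, and at most $M-\gamma$ outside $[s,s']$, where $\gamma>0$. Then $V^0-V^\delta\le\delta\,G(1-\gamma/\delta)$ for $\delta\le\gamma$. If $\phi(w)\le w$ on $[0,1]$, this is at most $\delta e^{-\gamma/\delta}$.*

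**Proof.** Let $y=y^\delta_{u^*}$. If $s=0$, then $y(s')\le\ell^*(0)+\int_0^{s'}(\dot\ell^*)^+=M$. Otherwise Lemma 4 gives $y(s)\le M-\gamma+\delta$, and then $y(s')\le M+\delta G(1-\gamma/\delta)$. By Lemma 4(i), this bound persists after $s'$.

If $\phi(w)\le w$, then $\kappa(w)\le w-1-\log w$ on $(0,1]$. Hence $G(a)\le e^{a-1}$ for $a\le1$. $\square$

The condition $\phi(w)\le w$ holds for the profile $e^{1-w^{-2}}$ used in [1].

### B. Several peaks

For $a,\lambda\ge0$, put
$$
e(a,\lambda)=\int_0^1\min\{\lambda,\ a\,\omega(w)\}\,dw=\inf_{w>0}\{\lambda w+a\kappa(w)\}.\tag{5}
$$
The two expressions agree because $\omega$ decreases, and the infimum may be restricted to $w\le1$. If $a,\lambda>0$, it is attained only where $\omega(w)=\lambda/a$. We have $e(a,\lambda)<\lambda$ for $\lambda>0$, and $e(a,\lambda)>0$ exactly when $a,\lambda>0$.

Let $\nu$ be a finite measure on a compact set $Z\subset T$. For a connected component $C$ of $Z$, which is a point or an interval, put
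$$
\lambda_C=\nu(C),\qquad a_C=\nu([0,\min C)).
$$
Call $C$ *charged* if $\lambda_C>0$. Sums and minima over $C$ run over the charged components.

**Definition 2 (Peak entropy).** *The peak entropy of $\nu$ on $Z$ is*
$$
H(\nu)=\sum_Ce(a_C,\lambda_C)+\nu(Z)-\sum_C\lambda_C.
$$
*For a charged component, define $w_C\in[0,1)$ and the depth $d_C$ by*
$$
\phi(1-w_C)=\frac{\lambda_C}{a_C+\lambda_C},\qquad d_C=w_C+\sum_{C'>C}\kappa(w_{C'}).
$$
*For a regular optimal control, $H(u^*)$ is the entropy of its multiplier on its peak set.*

For example, let $\phi(w)=w$, and let a probability measure be carried by $N$ charged components with masses $\lambda_1,\dots,\lambda_N$ in time order. Write $\Lambda_k=\lambda_1+\dots+\lambda_k$. Then $\kappa(w)=w-1-\log w$ on $(0,1]$, $w_k=\Lambda_{k-1}/\Lambda_k$, and $e(a,\lambda)=a\log(1+\lambda/a)$. Summation by parts gives
$$
H=-\sum_{k=1}^N\lambda_k\log\Lambda_k.\tag{6}
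$$
For equal masses this is $N^{-1}\log(N^N/N!)$.

To treat a general $Z$, choose one point in each component of $[\min Z,\max Z]\setminus Z$, and enumerate these points. Cut $T$ into closed intervals at the first $j$ of them, or at all of them if there are fewer. Each interval meets $Z$. For $t\in Z$, let $I^j(t)$ be the interval containing $t$. It is a neighborhood of $t$, and $Z\cap I^j(t)$ decreases to the component of $t$.

Now let Lipschitz functions $\ell_\delta$ converge uniformly to $\ell^*$, with peak set $Z$, along a sequence $\delta\to0$. Let $y_\delta$ be their smooth trajectories, and put
$$
d_\delta(t)=\frac{y_\delta(t_1)-\ell_\delta(t)}\delta\ge0.
$$
Then $d_\delta\to\infty$ uniformly on compact subsets of $T\setminus Z$. After a diagonal extraction, the limits
$$
d^j(t)=\lim_{\delta\to0}\ \min_{I^j(t)}d_\delta\in[0,\infty],\qquad t\in Z,\tag{7}
$$
exist. They are locally constant on $Z$ and nondecreasing in $j$. We call $d=\sup_jd^j$ a *limiting depth function*.

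**Lemma 5 (Depth and entropy).** *A limiting depth function has the following properties.*

*(i) $\int d\,d\nu\ge H(\nu)$ for every finite measure $\nu$ on $Z$.*

*(ii) $\min_Td_\delta\to\min_Zd$.*

*(iii) Suppose equality holds in (i) for a probability measure $\mu$. Then $d=d_C$ on each component charged by $\mu$. If some charged component has $a_C=0$, then $\min_Zd=\min_Cd_C$.*

**Proof. Part (i):** Fix $j$, and denote the intervals by $I_k=[s_{k-1},s_k]$. Put $\lambda_k=\nu(I_k)$, $a_k=\sum_{i<k}\lambda_i$, and
$$
w_k=\frac{y_\delta(s_k)-\max_{I_k}\ell_\delta}\delta\ge0,\qquad\iota_k=\frac{y_\delta(s_k)-y_\delta(s_{k-1})}\delta .
$$
For $k\ge2$, the interval $I_{k-1}$ meets $Z$ and $s_{k-1}\notin Z$. Hence $\ell_\delta(s_{k-1})\le y_\delta(s_{k-1})-\delta$ for small $\delta$. Lemma 4(iii) gives $w_k\ge G(w_k-\iota_k)$, that is, $\iota_k\ge\kappa(w_k)$. Since $\min_{I_k}d_\delta=w_k+\sum_{i>k}\iota_i$, formula (5) yields
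$$
\sum_k\lambda_k\min_{I_k}d_\delta=\sum_k(\lambda_kw_k+a_k\iota_k)\ge\sum_ke(a_k,\lambda_k)=:H^j.
$$
Thus $\int d\,d\nu\ge H^j$, and it remains to show that $H^j\to H(\nu)$.

Let $\theta(s)=\int_0^1\min\{1,s\,\omega(w)\}\,dw$. This function is continuous on $[0,\infty]$, with $\theta(\infty)=1$. Write $a^j(t),\lambda^j(t)$ for the masses attached to $I^j(t)$, and $a(t),\lambda(t)$ for those attached to the component of $t$. Then $a^j(t)\uparrow a(t)$ and $\lambda^j(t)\downarrow\lambda(t)$. Also $a(t)+\lambda(t)\ge\nu([0,t])>0$ for $\nu$-almost every $t$. By dominated convergence,
$$
H^j=\int\theta(a^j/\lambda^j)\,d\nu\longrightarrow\int\theta(a/\lambda)\,d\nu=H(\nu).
$$

**Part (ii):** For each $j$, $\min_Td_\delta\to\min_Zd^j$, so this minimum does not depend on $j$. The sets where it is attained are nonempty, compact and nested. At a common point, $d$ takes the same value.

**Part (iii):** Let $\nu_t$ be the unit mass at $t\in Z$, and apply (i) to $\mu+s\nu_t$ with $s>0$. With masses computed from $\mu$, this gives
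$$
s\,d(t)\ge e(a(t),\lambda(t)+s)-e(a(t),\lambda(t))+\sum_{C>t}\big[e(a_C+s,\lambda_C)-e(a_C,\lambda_C)\big].
$$
Divide by $s$, and apply Fatou's lemma to the integrals in (5). We obtain
$$
d(t)\ge\bar d(t):=w(t)+\sum_{C>t}\kappa(w_C),\tag{8}
$$
where $w(t)$ is the length of $\{w\in(0,1):a(t)\omega(w)>\lambda(t)\}$. This length is $w_C$ on a charged component $C$, and is $1$ at other points with $a(t)>0$. By Tonelli's theorem,
$$
\int\bar d\,d\mu=\sum_C[\lambda_Cw_C+a_C\kappa(w_C)]+1-\sum_C\lambda_C=H(\mu).\tag{9}
$$
So $d=\bar d$ $\mu$-almost everywhere. Since $d$ is constant on components, $d=d_C$ on each charged one.

Finally, suppose a charged component $C_0$ has $a_{C_0}=0$. A point outside the charged components either has $a(t)>0$, in which case $d(t)\ge1$, or precedes $C_0$, in which case $d(t)\ge\kappa(0)=\infty$. But $\min_Zd\le H(\mu)<1$. Hence the minimum is attained on a charged component. $\square$

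## IV. The error of the smooth control problems

### A. Two estimates

We first rearrange the peaks of an optimal control to suit the smooth problem.

**Proposition 2.** *If $u^*$ is a regular optimal control, then $\limsup_{\delta\to0}(V^0-V^\delta)/\delta\le H(u^*)$.*

**Proof.** Choose finitely many components $C_1<\dots<C_N$ of $Z$, taking all of them under (R2). Write $C_k=[\sigma_k,\tau_k]$, and choose $w_k\in(0,1]$. Set $Y_0=0$ and $Y_k=Y_{k-1}+\kappa(w_k)$. Define $h$ on $T$ by
$$
h=Y_k-w_k\ \text{ on }C_k,\qquad h=Y_k-1\ \text{ between }C_k\text{ and }C_{k+1},
$$
with $h=Y_0-1$ before $C_1$ and $h=Y_N-1$ after $C_N$. Then
$$
Y_N-\int h\,d\mu=\sum_k[\lambda_{C_k}w_k+a_{C_k}\kappa(w_k)]+1-\sum_k\lambda_{C_k}.\tag{10}
$$
By (5), the infimum of (10) over all these choices is $H(u^*)$. It suffices to bound the upper limit by (10).

Let $W_k=[\sigma_k-r,\tau_k+r]\cap T$. We take $r$ so small that these windows are disjoint, and $r<\sigma_1$ if $\sigma_1>0$.

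**Step 1: A bound on the smooth trajectory.** Suppose that a Lipschitz function $\ell$ satisfies, for some $M'\in\mathbb R$ and $\Xi\ge0$:

- (a) $\ell$ is constant on each $C_k$, and $\ell\le M'+\delta h+\Xi$ there;
- (b) $\int_{W_k\cap[0,\sigma_k]}(\dot\ell)^-+\int_{W_k\cap[\tau_k,t_1]}(\dot\ell)^+\le\Xi$ for each $k$;
- (c) $\ell\le M'+\delta h$ outside the windows.

We claim that its smooth trajectory satisfies
$$
y(t_1)\le M'+\delta Y_N+2N\Xi.\tag{11}
$$
By (a) and (b),
$$
\ell(\min W_k)+\int_{W_k}(\dot\ell)^+\le M'+\delta(Y_k-w_k)+2\Xi.\tag{12}
$$
Since $G(w_k-\kappa(w_k))=w_k$, we also have
$$
S_\delta\big(M'+\delta Y_{k-1},\ M'+\delta(Y_k-w_k)\big)=M'+\delta Y_k .
$$
Thus, if $y\le M'+\delta Y_{k-1}+2(k-1)\Xi$ at the start of $W_k$, Lemma 4(ii) gives $y\le M'+\delta Y_k+2k\Xi$ at its end. By (c) and Lemma 4(i), this bound lasts until the next window, or until $t_1$.

If $\sigma_1>0$, then (c) and Lemma 4(i) start the induction. If $\sigma_1=0$, the bound at the end of $W_1$ follows directly from (12) and $\dot y\le(\dot\ell)^+$. This proves (11).

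**Step 2: The case (R1).** The function $h$ jumps up at each $\sigma_k>0$ and down at each $\tau_k<t_1$, possibly by zero. Replace these jumps by smooth monotone ramps in the middle thirds of $[\sigma_k-r,\sigma_k]$ and $[\tau_k,\tau_k+r]$. This gives uniformly bounded functions $h_r$, equal to $h(0)$ near $0$, such that $h_r\to h$ pointwise and
$$
\|h_r^{(q)}\|_\infty\le Kr^{-q},\qquad\|h_r^{(q)}\|_2^2\le Kr^{1-2q}.
$$

Let $\Xi(r)$ be the sum over $k$ of the integrals in (b) for $\ell^*$. By Lemma 3, $\Xi(r)=o(r^{2q-1})$. We can therefore choose $r=r(\delta)\to0$ so that
$$
\delta\,r^{1-2q}\to0\qquad\text{and}\qquad\Xi(r)=o(\delta).
$$
Indeed, the second condition holds for $r^{2q-1}=A\delta$ with any fixed $A$, and we let $A\to\infty$ slowly enough.

Apply Lemma 2 to $g=\delta(h_r-h(0))$. Here $\|g^{(q)}\|_\infty\to0$ and $\|g^{(q)}\|_2^2=o(\delta)$. By dominated convergence, the resulting control satisfies
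$$
R(u)=R(u^*)+\delta\Big(\int h\,d\mu-h(0)\Big)+o(\delta).
$$

Take $M'=M-\delta h(0)$ and $\Xi=\Xi(r)$. For small $\delta$ the windows lie in $O$, where $\ell_u=\ell^*+g$. Hence (a) holds, (b) holds by the monotonicity of the ramps, and (c) holds on $O$. Outside $O$, (c) holds because $\ell^*$ stays away from $M$ there and $\ell_u\to\ell^*$ uniformly. By (11),
$$
V^0-V^\delta\le J(u^*)-J^\delta(u)\le\delta\Big(Y_N-\int h\,d\mu\Big)+o(\delta).
$$

**Step 3: The case (R2).** Choose $z$ as in (4) for $h|_Z$, and let $c$ be the left side of (4). Put $u=u^*+\delta z$, which is admissible for small $\delta$, and $M'=M+\delta c$. Fix $r$ small enough for the monotonicity in (R2).

We have $\|\dot\ell_u-\dot\ell^*\|_\infty\le K\delta$, with $K$ independent of $r$. Together with (2), this gives (a)–(c) for small $\delta$, with $\Xi\le K\delta r+O(\delta^2)$. By (11) and (4),
$$
\limsup_{\delta\to0}\frac{V^0-V^\delta}\delta\le c-R'z+Y_N+Kr\le Y_N-\int h\,d\mu+\varepsilon+Kr .
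$$
Let $r\to0$ and then $\varepsilon\to0$. $\square$

For the opposite estimate, we level the peaks of a smooth solution.

**Proposition 3.** *Let a near-optimal family $(u_\delta)$ converge in $L^2$ to an optimal control with a unique multiplier $\mu$. Along any subsequence on which $\ell_{u_\delta}$ has a limiting depth function $d$,*
$$
\liminf_{\delta\to0}\frac{V^0-V^\delta}\delta\ge\int d\,d\mu .
$$

**Proof.** Fix $j$, $A>0$ and $\varepsilon>0$. The function $h=\min\{d^j,A\}$ is continuous on $Z$. Choose $z=s(v-u^*)$ as in (4), and let $c$ be the left side of (4). For small $\delta$, the control $\tilde u_\delta=u_\delta+\delta s(v-u_\delta)$ is admissible. By (2) and the continuity of the derivatives,
$$
R(\tilde u_\delta)=R(u_\delta)+\delta R'z+o(\delta),\qquad
\ell_{\tilde u_\delta}=y^\delta_{u_\delta}(t_1)+\delta(\ell'z-d_\delta)+o(\delta),
$$
the latter uniformly on $T$.

We claim that $\limsup\max_T(\ell'z-d_\delta)\le c$. Take maximizers $t_\delta$, converging to some $t$ along a subsequence. If $t\notin Z$, then $d_\delta(t_\delta)\to\infty$. If $t\in Z$, then eventually $t_\delta\in I^j(t)$, so $\liminf d_\delta(t_\delta)\ge d^j(t)\ge h(t)$. The claim follows in both cases.

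Therefore
$$
V^0\ge J(\tilde u_\delta)\ge J^\delta(u_\delta)+\delta(R'z-c)-o(\delta)\ge V^\delta+\delta\Big(\int h\,d\mu-\varepsilon\Big)-o(\delta).
$$
Let $\varepsilon\to0$, and use monotone convergence as $A,j\to\infty$. $\square$

### B. Values and policies

**Theorem 1 (Exact error and selection).** *Assume A.0–A.3. Then*
$$
\lim_{\delta\to0}\frac{V^0-V^\delta}\delta=\min\{H(u^*):u^*\text{ is optimal}\}.
$$
*Every near-optimal family has $L^2$ cluster points, and each of them is an optimal control attaining this minimum.*

**Proof.** Let $H_*$ be the infimum of $H$ over optimal controls. Take any sequence $\delta\to0$ and any near-optimal family along it. By Lemma 4(i), this family is maximizing for $J$. By Lemma 1, it has cluster points, and they are optimal.

Pass to a subsequence that converges to a given cluster point $u^*$ and has a limiting depth function $d$. Lemma 5(i) and Propositions 3 and 2 give
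$$
H_*\le H(u^*)\le\int d\,d\mu\le\liminf\frac{V^0-V^\delta}\delta\le\limsup\frac{V^0-V^\delta}\delta\le H_*.\tag{13}
$$
All these quantities are thus equal. Since the initial sequence was arbitrary, the theorem follows. $\square$

**Theorem 2 (Peak heights and policy loss).** *Assume A.0–A.3, and let a near-optimal family $(u_\delta)$ converge in $L^2$ to $u^*$.*

*(i) Let $C$ be a charged component, and let the compact interval $I$ be a neighborhood of $C$ with $I\cap Z=C$. Then*
$$
\max_I\ell_{u_\delta}=y^\delta_{u_\delta}(t_1)-\delta\,d_C+o(\delta).
$$

*(ii) Suppose some charged component has $a_C=0$, as is always the case if $Z$ has finitely many components. Then*
$$
V^0-J(u_\delta)=\delta\Big(H(u^*)-\min_Cd_C\Big)+o(\delta).
$$

**Proof.** It suffices to consider subsequences that have a limiting depth function $d$. By (13), Lemma 5(iii) applies to $d$ and $\mu$.

In (i), $I^j(t)\cap Z=C$ for $t\in C$ and large $j$. Since $d_\delta\to\infty$ away from $Z$, for all such $j$ the minima of $d_\delta$ over $I$ and over $I^j(t)$ have the same limit. This limit is $d(t)=d_C$.

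For (ii), we have $J(u_\delta)=J^\delta(u_\delta)+\delta\min_Td_\delta$. Apply Theorem 1 and Lemma 5(ii)–(iii). $\square$

The two errors behave differently. With a given number of peaks, the policy is accurate to first order precisely when the value is least accurate. To state this, let $\gamma_1=0$ and $\gamma_{k+1}=G(\gamma_k)\in(0,1)$.

**Corollary 1.** *Assume A.0–A.3.*

*(i) $V^0-V^\delta=o(\delta)$ if and only if the multiplier of some optimal control is carried by one component. This condition does not depend on $\phi$.*

*(ii) In Theorem 2, suppose the multiplier is carried by exactly $N$ charged components. Then $H(u^*)\le\gamma_N$. Equality holds for exactly one vector of masses, and $V^0-J(u_\delta)=o(\delta)$ if and only if equality holds.*

**Proof.** Part (i) follows from Theorem 1, since $H=0$ exactly when all the mass lies on one component.

For (ii), insert $w=\gamma_k$ in (5) for $k\ge2$. Since $\kappa(\gamma_k)=\gamma_k-\gamma_{k-1}$,
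$$
H\le\sum_{k\ge2}[\lambda_k\gamma_k+a_k(\gamma_k-\gamma_{k-1})]=\gamma_N .
$$
Equality means $w_k=\gamma_k$ for all $k$, which determines the masses. By (9), the coefficient in Theorem 2(ii) is $\sum_k\lambda_k(d_k-\min_id_i)$, and so vanishes exactly when all depths agree. Finally, $w_1=0$, and $d_{k-1}=d_k$ is equivalent to $w_k=G(w_{k-1})$. $\square$

For the linear profile, $\gamma_{k+1}=e^{\gamma_k-1}$. With two peaks, the exceptional masses are $(1/e,\,1-1/e)$.

### C. Removing the first-order errors

Suppose that the optimal control is unique, and that $Z$ consists of finitely many components $C_1,\dots,C_N$, all charged. Fix disjoint compact intervals $I_k$ that are neighborhoods of the $C_k$. Thus only rough locations of the peaks are needed. Fix smooth functions $\zeta_k$, constant near $0$, that equal $1$ on $I_k$ and $0$ on the other intervals.

From a near-optimal family $(u_\delta)$, measure the depths:
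$$
D_\delta(t)=\sum_k\frac{y^\delta_{u_\delta}(t_1)-\max_{I_k}\ell_{u_\delta}}\delta\,\zeta_k(t).
$$
Now solve the smooth problem again, with the same $\delta$ and with $L_{mx}(t,x)-\delta D_\delta(t)$ in place of $L_{mx}$. Denote its objective and value by $\hat J^\delta$ and $\hat V^\delta$.

**Theorem 3 (Second solve).** *Assume A.0–A.3 and the conditions of this subsection. Then $\hat V^\delta=V^0+o(\delta)$. If $\hat J^\delta(\hat u_\delta)\ge\hat V^\delta-o(\delta)$, then $J(\hat u_\delta)=V^0-o(\delta)$.*

**Proof.** By Theorems 1 and 2, $D_\delta\to D:=\sum_kd_{C_k}\zeta_k$ with all derivatives. By (9), $\int D\,d\mu=H(u^*)$.

Repeat the proof of Proposition 2, applying Step 1 to $\ell_u-\delta D_\delta$. In Step 2, take
$$
g=\delta\big(h_r+D_\delta-h(0)-D_\delta(0)\big),\qquad M'=M-\delta\big(h(0)+D_\delta(0)\big).
$$
In Step 3, apply (4) to $h+D$, and take $\Xi\le K\delta r+o(\delta)$. Conditions (a)–(c) hold as before, and the final bound decreases by $\int D\,d\mu$. Hence $\limsup(V^0-\hat V^\delta)/\delta\le0$.

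Since $|\hat J^\delta-J|\le K\delta$, Lemma 1 gives $\hat u_\delta\to u^*$. Form $d_\delta$ and $d$ from the shifted paths $\ell_{\hat u_\delta}-\delta D_\delta$, which converge uniformly to $\ell^*$. If $\hat y_\delta$ are their smooth trajectories, then
$$
\ell_{\hat u_\delta}=\hat y_\delta(t_1)-\delta(d_\delta-D_\delta).\tag{14}
$$
Using (14) and $h=\min\{d^j,A\}-D$ in the proof of Proposition 3 gives
$$
\liminf\frac{V^0-\hat V^\delta}\delta\ge\int(d-D)\,d\mu\ge0,
$$
where the last inequality is Lemma 5(i).

Thus $\hat V^\delta=V^0+o(\delta)$ and $\int d\,d\mu=H(u^*)$. As in Theorem 2(i), $\min_{I_k}d_\delta\to d_{C_k}$ for each $k$, so $\min_T(d_\delta-D_\delta)\to0$. By (14), $J(\hat u_\delta)=\hat J^\delta(\hat u_\delta)+o(\delta)$. Every subsequence has a further subsequence to which this argument applies, which completes the proof. $\square$

## V. Queueing control: sharpness of the bounds

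In the fluid queue of [1, Section V], $\dot x=\alpha-m$, with service rate $m=(\alpha+x)u$ and $u\in[0,\bar u]$. After division by the peak weight $\beta>0$, the objective is
$$
J(u)=-\frac1\beta\Big(\int_T[\rho x+(m-m_{id})^2]\,dt+\eta\,x(t_1)\Big)-\max_Tx .
$$
We take $\alpha$ smooth and positive, $\rho,\eta,x_0\ge0$, $m_{id}>0$ and $0<\bar u\le1$. Then $x\ge0$, and A.0–A.1 hold. As a problem in $m$, this is strictly concave with convex constraints, so the optimum is unique.

Suppose $u^*$ takes values in a compact subset of $(0,\bar u)$. Then (R1) holds with $q=1$, and (3) becomes
$$
2(m^*(t)-m_{id})=\rho(t_1-t)+\eta+\beta\,\mu((t,t_1]).\tag{15}
$$
So $\dot x^*$ can only jump upward, and it cannot do so at an interior maximum. Hence $m^*$ is continuous and equals $\alpha$ at both ends of a component $C=[\sigma,\tau]\subset(0,t_1)$. Therefore
$$
\beta\lambda_C=2(\alpha(\sigma)-\alpha(\tau))-\rho(\tau-\sigma).
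$$

**Two rush hours.** Let $\alpha(t)=2+\sin t$, $t_1=4\pi$, $x_0=3$, $\bar u=0.9$, $\rho=0$, $\eta=m_{id}=1$ and $\beta=2$. Let $\mu$ have density $-\cos t$ on
$$
Z=[5\pi/6,\ \pi]\cup[3\pi,\ 19\pi/6].
$$
Then (15) gives $m^*=\alpha$ on $Z$, and $m^*=5/2,\ 2,\ 3/2$ on the three remaining intervals. Direct integration shows that $x^*$ is maximal exactly on $Z$ and that $0<u^*<0.8$. By concavity this control is optimal, and its masses are $(1/2,1/2)$.

For the linear profile, $d_1=\log2-1/2$ and $d_2=1/2$. Hence
$$
V^0-V^\delta\sim\frac{\log2}2\,\delta,\qquad V^0-J(u_\delta)\sim\frac{1-\log2}2\,\delta .
$$
The optimal policy makes the two peaks equal. The smoothed policy makes the first one higher by $(1-\log2)\delta+o(\delta)$.

**Theorem 4 (Sharpness).** *Fix $t_1,\bar u,\rho,\eta,\beta,m_{id}$ as in the first paragraph of this section. Every finite probability vector with positive entries is the vector of component masses for some smooth $\alpha>0$ and some $x_0>0$, with a regular optimal control. Moreover, for every profile satisfying A.2 and every $\varepsilon>0$, there is such a queue in which every near-optimal family satisfies*
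$$
\lim\frac{V^0-V^\delta}\delta\ \ge\ \lim\frac{V^0-J(u_\delta)}\delta\ >\ 1-\varepsilon .
$$

**Proof.** Choose disjoint nondegenerate compact intervals $C_1<\dots<C_N$ in $(0,t_1)$. Let $\mu$ have a smooth density, supported in their union, with the prescribed masses. Define $m^*\ge m_{id}$ by (15).

Choose a smooth $x^*$ that is maximal exactly on $\bigcup_kC_k$ and satisfies $|\dot x^*|<m_{id}$. Put $\alpha=m^*+\dot x^*>0$. After adding a large constant to $x^*$, we have $x^*>0$ and $u^*=m^*/(\alpha+x^*)\in(0,\bar u)$. Set $x_0=x^*(0)$.

The function $R(u)-\int x_u\,d\mu$ is at least $J(u)$, with equality at $u^*$. It is strictly concave in $m$, and is stationary at $m^*$ by (15). Thus $u^*$ is the optimal control, it satisfies (R1), and $\mu$ is its multiplier.

Now fix $w\in(0,1)$, and choose masses with $\lambda_k/a_k=\omega(w)$ for $2\le k\le N$. Then $w_k=w$ for these $k$, and
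$$
\lambda_1=(1+\omega(w))^{1-N},\qquad H\ge(1-\lambda_1)w,\qquad d_1=(N-1)\kappa(w)\le(N-1)(1-w)\,\omega(w).
$$
Take $N-1=\lceil(1-w)^{-1/2}/\omega(w)\rceil$ and let $w\uparrow1$. Then $\lambda_1\to0$, $H\to1$ and $d_1\to0$. Theorems 1 and 2 complete the proof. $\square$

## VI. Conclusions

For the problems considered here, the first-order error of the smoothed running maximum depends only on the profile and on how the multiplier is distributed, in time order, among the components of the peak set. The loss in value is $o(\delta)$ exactly when one component carries the whole multiplier of some optimal control. Otherwise no choice of profile removes it. Under the conditions of Theorem 3, the smoothed solution itself supplies the correction that removes both first-order errors.

We have not treated nonunique multipliers, plateaus on or near which the control saturates, or rewards that are linear in the control. The last restriction excludes the epidemic example of [1]. We also give no rate for the $o(\delta)$ terms.

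## Appendix

### A. Proof of Lemma 2

Choose finitely many disjoint compact intervals $[s_i,s_i']$ whose union is a neighborhood of $Z$. Take them close enough to $Z$ that, over these intervals, $u^*$ stays away from $\partial U$ and the conditions on the $F_j$ hold in a fixed closed tube around $x^*$.

Put $b=\partial_xF_{q-1}B$ and $\Phi(t,x)=F_q(t,x)+b(t,x)u^*(t)$. Inside the tube,
$$
\ell_u^{(j)}=F_j(t,x)\quad(j<q),\qquad\ell_u^{(q)}=\Phi(t,x)+b(t,x)(u-u^*).
$$

We define $u$ forward in time, with $u=u^*$ outside the intervals. If $s_i>0$, then $s_i\notin Z$, so we can fix a smooth cutoff equal to $1$ near $s_i$ and to $0$ near $Z$. Let $g_i$ be $g$ plus this cutoff times a polynomial of degree less than $q$, chosen so that
$$
g_i^{(j)}(s_i)=F_j(s_i,x(s_i))-F_j(s_i,x^*(s_i)),\qquad j<q.
$$
If $s_i=0$, then $g_i=g$ already satisfies these conditions. On $[s_i,s_i']$, use the feedback
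$$
u=u^*+\frac{b(t,x)^\top}{|b(t,x)|^2}\Big[g_i^{(q)}+\Phi(t,x^*)-\Phi(t,x)\Big].
$$
Then $\ell_u-\ell^*$ and $g_i$ have the same $q$-th derivative and the same initial data, so they coincide. Thus $\ell_u=\ell^*+g$ on a neighborhood $O$ of $Z$ that does not depend on $g$.

Since $g$ vanishes near $0$, its derivatives of order less than $q$ are bounded by $K\|g^{(q)}\|_1$. As long as the state is in the tube, on $[s_i,s_i']$ we have
$$
|u-u^*|(t)\le K\big(|g^{(q)}(t)|+\|g^{(q)}\|_1+|x-x^*|(s_i)+|x-x^*|(t)\big).
$$
Gronwall's inequality, applied successively on the intervals and between them, gives
$$
\|x-x^*\|_\infty\le K\|g^{(q)}\|_1,\qquad|u-u^*|(t)\le K\big(|g^{(q)}(t)|+\|g^{(q)}\|_1\big).
$$
For small $\varepsilon_0$, the state therefore stays in the tube, and both controls $u^*\pm(u-u^*)$ are admissible. Hence (3) is an equality for $v=u$. Now (2) gives the estimate on $R$, for every multiplier $\mu$.

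The construction does not involve $\mu$. Replacing $g$ by $sg$ and letting $s\to0$ shows that $\int g\,d\mu$ is the same for all multipliers. This determines $\mu$ on $(0,t_1]$, and its total mass then determines $\mu(\{0\})$. $\square$

### B. Proof of Lemma 3

**Step 1: The extremal.** Let the row vector $P$, of bounded variation, solve
$$
P(t)=\partial_x\Psi+\int_t^{t_1}(P\,\partial_xf+\partial_xL_r)\,ds-\int_{(t,t_1]}\partial_xL_{mx}\,d\mu
$$
along $(x^*,u^*)$. Integration by parts gives
$$
R'z-\int\ell'z\,d\mu=\int_T(PB+\partial_uL_r)z\,dt.
$$
By (3) and (R1), $PB+\partial_uL_r=0$ almost everywhere near $Z$. So $u^*$ there attains the maximum in
$$
\mathcal H(t,x,P)=\max_{u\in\mathbb R^p}\{Pf(t,x,u)+L_r(t,x,u)\}.
$$
This function is smooth by A.1 and the implicit function theorem. Near $Z$ we obtain
$$
\dot x^*=\partial_P\mathcal H,\qquad dP=-\partial_x\mathcal H\,dt+\partial_xL_{mx}\,d\mu .
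$$

**Step 2: Brackets.** Let $\{E,E'\}=\partial_xE\cdot\partial_PE'-\partial_PE\cdot\partial_xE'$, and put $\mathcal DE=\partial_tE+\{E,\mathcal H\}$ and $E_j=\mathcal D^jL_{mx}$. We work with $(t,x)$ in the neighborhood in (R1), and with arbitrary $P$. There $E_j=F_j$ for $j\le q-1$, and these functions do not depend on $P$.

We claim that $\{E_i,E_j\}=0$ whenever $i+j\le2q-2$. This is clear for $i+j=0$. By the Jacobi identity,
$$
\mathcal D\{E_i,E_j\}=\{E_{i+1},E_j\}+\{E_i,E_{j+1}\}.
$$
If all brackets with index sum $s-1$ vanish, then those with sum $s$ agree up to sign. For $s\le2q-2$, one of them has both indices at most $q-1$, and so vanishes. This proves the claim.

In particular, $\partial_PE_j\cdot\partial_xL_{mx}=0$ for $j\le2q-2$. Thus these $E_j$ do not change when a multiple of $\partial_xL_{mx}$ is added to $P$.

**Step 3: Expansion at a peak.** The function $P(t)-\mu([0,t])\,\partial_xL_{mx}(t,x^*(t))$ is Lipschitz. By Step 2, $t\mapsto E_j(t,x^*(t),P(t))$ is therefore Lipschitz near $Z$ for $j\le2q-2$. By the chain rule, its derivative is $E_{j+1}$ almost everywhere, since the term coming from $\mu$ vanishes.

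Hence $\ell^*$ has $2q-2$ Lipschitz derivatives near $Z$. Its next derivative equals $E_{2q-1}(t,x^*,P)$ almost everywhere, and this function has one-sided limits.

For $\tau\in Z$ with $\tau<t_1$, it follows that, for almost every small $s>0$,
$$
\dot\ell^*(\tau+s)=Q(s)+o(s^{2q-2}),
$$
where $Q$ is a polynomial of degree at most $2q-2$. If $Q=0$, then $\int_\tau^{\tau+r}|\dot\ell^*|=o(r^{2q-1})$. Otherwise $\dot\ell^*$ has a constant sign just after $\tau$. That sign is negative because $\tau$ is a maximizer, and so $\int_\tau^{\tau+r}(\dot\ell^*)^+=0$ for small $r$. The same argument applies to the left of $\tau$. $\square$
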